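# Fast-Rate Generalization Bounds from Supersamples via the Triangle Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the fast-rate mutual information bound of Wang and Mao (2023) in the supersample setting of Steinke and Zakynthinou (2020). After conditioning on a single loss value, the population risk and the empirical risk become the squared lengths of two vectors. The triangle inequality and an elementary estimate of the binary entropy then give one inequality that contains all three parts of the theorem and improves the constants of the second. The argument needs no variational formula, shifted Rademacher sequence, moment generating function or optimization of parameters. The variance-based and sharpness-based bounds follow in a few further lines.

## 1 Introduction

Since the works of Russo and Zou (2016) and Xu and Raginsky (2017), mutual information (MI) has served as an algorithm-dependent measure of overfitting. Steinke and Zakynthinou (2020) made this measure finite by drawing two candidates for each training position and asking how much the algorithm reveals about which one was used. Harutyunyan et al. (2021) and Hellström and Durisi (2022) developed bounds that observe only the predictions or the losses on these candidates. Wang and Mao (2023) reduced the observation to one real number.

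We take the main theorem of Wang and Mao to be their fast-rate single-loss bound (Theorem 4.3), which their variance and sharpness bounds extend. Its proof symmetrizes a weighted generalization error into a correlation with shifted Rademacher variables and applies the Donsker–Varadhan (DV) formula. It then finds a two-parameter region on which a moment generating function is at most one. Relaxing the region and optimizing over it gives the second part of the theorem, and a separate limit gives the third. The closest later result is the binary Jensen–Shannon bound of Dong et al. (2025). It is stronger but implicit, so explicit bounds must still be extracted from it (see Section 5).

Our starting observation is that the right-hand side of the optimized bound is a perfect square, which suggests a triangle inequality. Specifically, **1)** we express both risks and the MI through the posterior of the mask variable (Lemma 3.1). **2)** We bound the difference between the square roots of the two risks, with the best possible constant (Theorem 3.1). Squaring gives the whole fast-rate theorem (Theorem 3.2). **3)** As a supplement, we recover every pair of constants allowed by the original proof (Theorem 4.1), and with them the variance and sharpness bounds (Corollary 4.1).

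All proofs are in the Appendix. The complete proof of the main theorem consists of Appendices A and B.

## 2 Preliminaries

### 2.1 Probability and Information Theory Notation

Logarithms are natural, $0\ln 0=0$, and $H(p)=-p\ln p-(1-p)\ln(1-p)$. If $U$ is a uniform bit and $Y$ is any random variable, the identity $I(Y;U)=H(U)-H(U|Y)$ reads

$$
I(Y;U)=\mathbb E\big[\ln 2-H\big(P(U=0\mid Y)\big)\big]. \tag{1}
$$

This is the only fact about MI that our proofs use.

### 2.2 Generalization Error

A possibly randomized algorithm maps a sample $S=(Z_1,\dots,Z_n)\sim\mu^n$ to a hypothesis $W$. The algorithm may depend on the order of the sample. For a measurable loss $\ell$, put

$$
L_S(W)=\frac1n\sum_{i=1}^n\ell(W,Z_i),\qquad L_n=\mathbb E[L_S(W)],\qquad L_\mu=\mathbb E[\ell(W,Z')],
$$

where $Z'\sim\mu$ is independent of $W$. Write $\mathrm{Err}=L_\mu-L_n$. The algorithm is *interpolating* if $L_n=0$.

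### 2.3 Supersample Setting

Draw $\widetilde Z=(\widetilde Z_{i,0},\widetilde Z_{i,1})_{i=1}^n$ with i.i.d. entries from $\mu$. Independently, draw i.i.d. uniform bits $U_1,\dots,U_n$, called the masks. The algorithm receives only the instances $Z_i=\widetilde Z_{i,U_i}$. We write

$$
L_i^+=\ell(W,\widetilde Z_{i,0}),\qquad \Delta L_i=\ell(W,\widetilde Z_{i,1})-L_i^+,\qquad \bar I=\frac1n\sum_{i=1}^n I(L_i^+;U_i).
$$

The symbol $I^{\tilde z}$ denotes MI computed under the conditional law given $\widetilde Z=\tilde z$.

## 3 Generalization Bounds via the Triangle Inequality

### 3.1 Root-Risk MI Bound

An observer who sees $L_i^+$ assigns the probabilities

$$
p_i=P(U_i=0\mid L_i^+),\qquad q_i=1-p_i
$$

to its being a training loss and a testing loss, respectively. These random variables describe all three quantities of interest.

**Lemma 3.1.** *For $\ell\in[0,1]$,*

$$
L_n=\frac2n\sum_{i=1}^n\mathbb E[p_iL_i^+],\qquad
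L_\mu=\frac2n\sum_{i=1}^n\mathbb E[q_iL_i^+],\qquad
\bar I=\frac1n\sum_{i=1}^n\mathbb E[\ln2-H(p_i)].
$$

Thus $\sqrt{L_n}$ and $\sqrt{L_\mu}$ are the lengths of $(\sqrt{p_iL_i^+})_i$ and $(\sqrt{q_iL_i^+})_i$ in a common $L^2$ space. Small MI keeps $p_i$ and $q_i$ near $1/2$ on average, so the two vectors are close, and hence so are their lengths.

**Theorem 3.1.** *For $\ell\in[0,1]$,*

$$
\Big|\sqrt{L_\mu}-\sqrt{L_n}\Big|\le\sqrt{\frac{2\bar I}{\ln 2}}. \tag{2}
$$

The constant $2/\ln2$ cannot be lowered. Let $\mu$ be uniform on $[0,1]$, let $W=S$, and let $\ell(w,z)=\mathbb 1\{z\le\delta,\ z\notin w\}$. Then $L_n=0$ and $L_\mu=\delta$, while as $\delta\to0$,

$$
\bar I=H(\delta/2)-\tfrac12H(\delta)=\tfrac{\ln2}{2}\,\delta+O(\delta^2).
$$

### 3.2 Fast-Rate MI Bound

Squaring Eq. (2) gives the main theorem.

**Theorem 3.2** (Wang and Mao, 2023, Theorem 4.3). *For $\ell\in[0,1]$ and suitable constants $C_1,C_2>0$,*

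$$
L_\mu\le(1+C_1)L_n+\frac{\bar I}{C_2}, \tag{3}
$$

$$
L_\mu\le L_n+4\bar I+4\sqrt{L_n\bar I}. \tag{4}
$$

*An interpolating algorithm also satisfies*

$$
L_\mu\le\frac{2\bar I}{\ln2}. \tag{5}
$$

The proof gives Eq. (3) for every $C_1>0$, with $C_2=\frac{\ln2}{2}\cdot\frac{C_1}{1+C_1}$. These constants do not depend on the algorithm, $\mu$ or $n$. The explicit choice in the original proof has the smaller factor $\frac14$ in place of $\frac{\ln 2}{2}$.

The proof also lowers the two coefficients $4$ in Eq. (4) to $2/\ln2<2.89$ and $2\sqrt{2/\ln2}<3.40$. With these coefficients, Eq. (5) is just the case $L_n=0$ and needs no argument of its own.

## 4 Generalization Bounds via Pointwise Entropy Inequalities

This section is not needed for Theorem 3.2. It shows that the refinements around that theorem are also accessible from the posterior of the mask.

### 4.1 Weighted MI Bound

Although the original theorem only asserts that $C_1,C_2$ exist, its proof identifies an implicit region of valid constants. A linear lower bound on $\ln2-H(p)$, inserted in Lemma 3.1, recovers the entire region.

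**Theorem 4.1.** *For $\ell\in[0,1]$, Eq. (3) holds for all $C_1,C_2>0$ such that*

$$
e^{2C_2}+e^{-2C_2(1+C_1)}\le2. \tag{6}
$$

Call such a pair *admissible*. For each $C_1>0$, every sufficiently small $C_2>0$ gives an admissible pair, because the left-hand side has value $2$ and derivative $-2C_1$ at $C_2=0$.

### 4.2 Variance and Sharpness Based MI Bounds

For $\gamma,\lambda\in(0,1)$, Wang and Mao define the $\gamma$-variance and the $\lambda$-sharpness by

$$
V(\gamma)=\frac1n\sum_{i=1}^n\mathbb E\Big[\big(\ell(W,Z_i)-(1+\gamma)L_S(W)\big)^2\Big],
$$

$$
F(\lambda)=\frac1n\sum_{i=1}^n\mathbb E\Big[\big(\ell(W,Z_i)-(1+\lambda)\,\mathbb E[\ell(W,Z_i)\mid Z_i]\big)^2\Big].
$$

**Corollary 4.1** (Wang and Mao, 2023, Theorems 4.4 and 4.5). *Let $\ell\in\{0,1\}$. If $(C_1\gamma^2,C_2)$ is admissible, then $\mathrm{Err}\le C_1V(\gamma)+\bar I/C_2$. If $(C_1\lambda^2,C_2)$ is admissible, then $\mathrm{Err}\le C_1F(\lambda)+\bar I/C_2$.*

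These conditions are the ones obtained in the original proofs. There the sharpness bound uses its own symmetrization lemma and an auxiliary random variable. Here the inequality $F(\lambda)\ge\lambda^2L_n$ suffices.

### 4.3 Loss-Difference MI Bounds

A quadratic lower bound on $\ln2-H(p)$ gives the square-root bounds. This route is known: Yueksel (2026) uses the underlying "fair-bit inequality" for loss differences and obtains it via Topsøe (2000). We include a proof for completeness.

**Theorem 4.2** (Wang and Mao, 2023, Theorems 3.1 and 3.2). *For $\ell\in[0,1]$,*

$$
|\mathrm{Err}|\le\frac1n\sum_{i=1}^n\sqrt{2I(\Delta L_i;U_i)},
$$

$$
|\mathrm{Err}|\le\frac1n\sum_{i=1}^n\mathbb E_{\widetilde Z}\sqrt{2I^{\widetilde Z}(\Delta L_i;U_i)}\le\frac1n\sum_{i=1}^n\sqrt{2I(\Delta L_i;U_i\mid\widetilde Z)}.
$$

## 5 Limitations and Other Related Literature

**Limitations.** Our contribution is a simpler proof, and Eq. (2) is not the tightest known bound in terms of $\bar I$. When $L_n>0$, Theorem 4.1 and Eq. (7) below can be sharper. We do not revisit the channel, chaining or Wasserstein results of Wang and Mao, which their fast-rate theorem does not use.

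**Other Related Work.** Dong et al. (2025) compare the two risks through a binary Jensen–Shannon divergence, an approach that Lu et al. (2026) extend to leave-$m$-out supersamples. In our notation, the single-loss form of this comparison is

$$
H\Big(\frac{L_n+L_\mu}{2}\Big)-\frac{H(L_n)+H(L_\mu)}{2}\le\bar I. \tag{7}
$$

The shortest route we know to Theorem 3.2 through Eq. (7) rounds each loss randomly to a bit, applies data processing, and averages over $i$ by joint convexity. It must then bound the left-hand side of Eq. (7) from below, which amounts to proving the theorem for a two-valued loss. Our argument handles general losses with no more work than two-valued ones, so the three preliminary steps disappear.

Wang and Mao (2024) avoid estimating a cumulant generating function by a careful choice of test function. They retain a variational formula, and their bounds use the information in $\Delta L_i$ rather than $L_i^+$. Futami and Fujisawa (2026) carry the DV and shifted Rademacher arguments over to sequential problems.

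Both ingredients of Theorem 3.1 are classical. The entropy estimate (Lemma A.1) appears in Lin (1991). Bar-Yossef et al. (2004) used its consequence that the information about a uniform bit dominates a squared Hellinger distance. The triangle inequality step is a standard Hellinger change of measure. A close relative is Lemma A.11 of Foster et al. (2021), and Esposito et al. (2021) give Hellinger-based generalization bounds. What we add is the observation that these two facts together give the whole fast-rate theorem, including its sharp interpolating constant. Both are proved below.

## 6 Concluding Remarks

The three fast-rate single-loss bounds all follow from one statement: the square roots of the population and empirical risks differ by at most $\sqrt{2\bar I/\ln2}$. Since the mask is a single bit, its posterior is a single number, and the information-theoretic part of the proof reduces to an inequality on $[0,1]$.

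# Appendix

## A A Useful Lemma

**Lemma A.1** (Lin, 1991). *If $p\in[0,1]$ and $q=1-p$, then $H(p)\le(2\ln2)\sqrt{pq}$. Equivalently,*

$$
(\sqrt q-\sqrt p)^2\le\frac{\ln2-H(p)}{\ln2}.
$$

*Proof.* The two forms agree because $(\sqrt q-\sqrt p)^2=1-2\sqrt{pq}$. The endpoints are trivial, so by symmetry assume $0<p\le\frac12$. Then

$$
\frac{d}{dp}\,\frac{H(p)}{\sqrt{pq}}=\frac{2pq\ln(q/p)-(q-p)H(p)}{2(pq)^{3/2}}=\frac{q\ln q-p\ln p}{2(pq)^{3/2}}.
$$

Since $q=\frac pq\cdot p+(1-\frac pq)\cdot1$, concavity of the logarithm gives $\ln q\ge\frac pq\ln p$. The derivative is therefore nonnegative, and the ratio is at most its value $2\ln2$ at $p=\frac12$. ∎

## B Omitted Proofs in Section 3

### B.1 Proof of Lemma 3.1

The law of $(S,W)$ does not depend on $U_i$. Given $U_i=0$, the instance $\widetilde Z_{i,0}$ is $Z_i$. Given $U_i=1$, it is a draw from $\mu$ independent of $W$. By the tower property,

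$$
2\,\mathbb E[p_iL_i^+]=\mathbb E[L_i^+\mid U_i=0]=\mathbb E[\ell(W,Z_i)],\qquad
2\,\mathbb E[q_iL_i^+]=\mathbb E[L_i^+\mid U_i=1]=L_\mu.
$$

Averaging over $i$ gives the first two identities. The third is the average of Eq. (1). ∎

### B.2 Proof of Theorem 3.1

On $n$-tuples of random variables, consider the $L^2$ norm given by $\|v\|^2=\frac2n\sum_i\mathbb E[v_i^2]$. By Lemma 3.1, the tuples $(\sqrt{q_iL_i^+})_i$ and $(\sqrt{p_iL_i^+})_i$ have norms $\sqrt{L_\mu}$ and $\sqrt{L_n}$. Hence

$$
\big(\sqrt{L_\mu}-\sqrt{L_n}\big)^2
\le\frac2n\sum_{i=1}^n\mathbb E\Big[L_i^+\big(\sqrt{q_i}-\sqrt{p_i}\big)^2\Big]
\le\frac2n\sum_{i=1}^n\frac{\mathbb E[\ln2-H(p_i)]}{\ln2}
=\frac{2\bar I}{\ln2}.
$$

The first step is the triangle inequality. The second uses $L_i^+\le1$ and Lemma A.1. ∎

### B.3 Proof of Theorem 3.2

Put $K=2\bar I/\ln2$. By Theorem 3.1,

$$
L_\mu\le L_n+K+2\sqrt{L_nK}.
$$

For any $C_1>0$, the inequality $2\sqrt{L_nK}\le C_1L_n+K/C_1$ gives Eq. (3) with $C_2=\frac{C_1\ln2}{2(1+C_1)}$. The inequality $K\le4\bar I$ gives Eq. (4). Setting $L_n=0$ gives Eq. (5). ∎

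## C Omitted Proofs in Section 4

### C.1 Proof of Theorem 4.1

Let $a=2C_2$ and $b=2C_2(1+C_1)$, so that $e^a+e^{-b}\le2$. For $y\ge0$ and real $t$, we have $y\ln y\ge ty+y-e^t$. This is clear for $y=0$, and otherwise it is $e^s\ge1+s$ at $s=t-\ln y$. Adding the cases $(y,t)=(2q_i,a)$ and $(2p_i,-b)$ and halving gives the two-point Gibbs inequality

$$
\ln2-H(p_i)=q_i\ln(2q_i)+p_i\ln(2p_i)\ge aq_i-bp_i+1-\frac{e^a+e^{-b}}2\ge aq_i-bp_i.
$$

The left-hand side is nonnegative and $L_i^+\in[0,1]$, so $\ln2-H(p_i)\ge(aq_i-bp_i)L_i^+$. Taking expectations and averaging, Lemma 3.1 yields

$$
\bar I\ge\frac{aL_\mu-bL_n}{2}=C_2\big(L_\mu-(1+C_1)L_n\big).\qquad ∎
$$

### C.2 Proof of Corollary 4.1

If $B\in\{0,1\}$ has mean $m$ and $\theta\in(0,1)$, then

$$
\mathbb E\big[(B-(1+\theta)m)^2\big]=m-(1-\theta^2)m^2\ge\theta^2m.
$$

Apply this to the empirical distribution of the $n$ training losses given $(W,S)$, and take expectations, to get $V(\gamma)\ge\gamma^2L_n$. Apply it to the law of $\ell(W,Z_i)$ given $Z_i$, and average, to get $F(\lambda)\ge\lambda^2L_n$.

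If $(C_1\theta^2,C_2)$ is admissible, Theorem 4.1 gives $\mathrm{Err}\le C_1\theta^2L_n+\bar I/C_2$. The choices $\theta=\gamma$ and $\theta=\lambda$ prove the two claims. ∎

### C.3 Proof of Theorem 4.2

The function $x\mapsto\ln2-H(\frac{1+x}2)$ and its derivative vanish at $0$, and its second derivative on $(-1,1)$ is $1/(1-x^2)\ge1$. It is therefore at least $x^2/2$ on $[-1,1]$.

Let $D_i=\mathbb E[(-1)^{U_i}\mid\Delta L_i]$, so that $P(U_i=0\mid\Delta L_i)=\frac{1+D_i}2$. By $|\Delta L_i|\le1$, the Cauchy–Schwarz inequality and Eq. (1),

$$
\big|\mathbb E[(-1)^{U_i}\Delta L_i]\big|=\big|\mathbb E[D_i\,\Delta L_i]\big|\le\sqrt{\mathbb E[D_i^2]}\le\sqrt{2I(\Delta L_i;U_i)}.
$$

Since $(-1)^{U_i}\Delta L_i$ is the testing loss minus the training loss in row $i$, we have $\mathrm{Err}=\frac1n\sum_i\mathbb E[(-1)^{U_i}\Delta L_i]$. This proves the first bound.

The bit $U_i$ remains uniform given $\widetilde Z$, so the same display holds under that conditional law. Averaging over $\widetilde Z$ gives the second bound, and concavity of the square root gives the last inequality. ∎
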